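\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\cl{\operatorname{cl}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Uniform testing of finite-valued stationary processes by a weighted vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-valued stationary process is observed, and one has to tell which of two families, $H_0$ or $H_1$, contains its distribution. The probability of error must vanish uniformly over both families. D.~Ryabko gave a sufficient condition and a necessary condition for this to be possible, in terms of closures and ergodic decompositions. We give a short proof of both. The minimum-distance test is consistent at each point of the two closures, and by a separation argument a weighted vote among its answers is consistent uniformly. Some change of test is unavoidable: contrary to the original statement, the minimum-distance test itself need not be uniformly consistent.
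\end{abstract}

\section{Introduction}
Let $H_0$ and $H_1$ be disjoint families of stationary processes over a finite alphabet. A process from one of them produces a sample $X_1,\dots,X_n$, and a test has to name the family. Nothing is assumed about independence or about the speed at which frequencies converge.

\smallskip\noindent{\bf Consistency.}
A test is \emph{pointwise consistent} if its probability of error tends to $0$ under each process in $H_0\cup H_1$. It is \emph{uniformly consistent} if this convergence is uniform over $H_0\cup H_1$. The second property is our goal, and we reach it through the first.

\smallskip\noindent{\bf The results.}
We give a short proof of the main result of Ryabko~\cite{R}. Below, $W_\rho$ is the ergodic decomposition of $\rho$, and closures are taken in the distributional distance.

\smallskip\noindent{\bf Theorem.}
A uniformly consistent test exists if $W_\rho(H_i)=1$ for both $i$ and all $\rho\in\cl H_i$. It exists only if $W_\rho(H_{1-i})=0$ for both $i$ and all $\rho\in\cl H_i$.

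\smallskip
Our statement departs from \cite[Theorem~1]{R} in one respect. That theorem also names the test: choose the hypothesis whose closure contains the ergodic process nearest to the sample. \emph{The assertion about this particular test is false}, as Proposition~\ref{p:no} shows. We keep the assumptions and the notion of consistency, but run that test on every prefix of the sample and take a weighted vote.

The reason this works is simple. The error probabilities of the original test are continuous functions on a compact set, and they tend to $0$ pointwise. Hence suitable averages of them tend to $0$ uniformly. The argument in~\cite{R} imports from~\cite{R12} two counting inequalities that compare a sample with its subwords, and follows each with a subsequence argument. None of this is needed here, and the only estimate we make is Markov's inequality. The same proof gives a necessary and sufficient condition (Corollary~\ref{c:iff}).

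\smallskip\noindent{\bf Prior work.}
The statement of \cite[Theorem~1]{R} also appears as \cite[Theorem~2]{R09} and \cite[Theorem~5.1]{R19}; we know of no later simplification or correction. The minimum-distance test and its analysis under a fixed process come from~\cite{R}. Our proof of necessity is a shortened form of the one given there. Nobel~\cite{Nobel} gives topological conditions for almost sure consistency for ergodic processes, and Yao~\cite{Yao} converts any uniformly consistent test into an almost surely consistent one with a prescribed level.

The averaging step is the classical proof of Mazur's lemma~\cite{Mazur}, applied to error probabilities. The use of Hahn--Banach separation to obtain tests goes back to Kraft and Le~Cam~\cite{Kraft}, whose criterion is the total variation distance between convex hulls. Larsson, Ramdas and Ruf~\cite{LRR} extend that criterion to undominated families, including weakly compact convex ones. These results are the closest in spirit to our argument, but we do not use them. Ermakov \cite[Section~4.2]{Ermakov} applies Mazur's lemma to densities, to show that certain tests do not exist.

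\section{Preliminaries}
We follow the notation of~\cite{R}. The alphabet $A$ is finite, and $B_1,B_2,\dots$ lists the set $A^*$ of non-empty words in order of length. A process is a Borel probability measure $\rho$ on $A^\infty$. We write $X_{1..n}$ for $X_1,\dots,X_n$ and $\rho(B)$ for $\rho(X_{1..|B|}=B)$. For words $x$ and $B$, let $\nu_x(B)$ be the fraction of the $|x|-|B|+1$ windows of length $|B|$ in $x$ that equal $B$, and let $\nu_x(B)=0$ if $|B|>|x|$.

Both processes and frequency vectors $\nu_x$ are points of the cube $[0,1]^{A^*}$. The {\bf distributional distance}
$$
d(v,v')=\sum_{j=1}^\infty 2^{-j}\,|v(B_j)-v'(B_j)|
$$
metrizes coordinatewise convergence on the cube. The stationary processes form a compact convex subset $\S$. For $T\subset A^n$ the map $\rho\mapsto\rho(X_{1..n}\in T)$ is a finite sum of coordinates, so it is continuous and affine.

For $H\subset\S$ put $\hat d(x,H)=\inf_{\rho\in H}d(\nu_x,\rho)$. A process $\mu\in\S$ is \emph{ergodic} if $\nu_{X_{1..n}}\to\mu$ holds $\mu$-a.s., and $\E$ is the set of such processes. The distance to a non-empty set $H$ is a continuous function, so
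\begin{equation}\label{eq:conv}
\hat d(X_{1..n},H)\to d(\mu,H)\quad\mu\text{-a.s., for every }\mu\in\E.
\end{equation}

Two textbook facts will be used.

\smallskip\noindent{\bf Ergodic decomposition} (see~\cite{Gray}). For each $\rho\in\S$ there is a unique Borel probability measure $W_\rho$ on $\S$ such that $W_\rho(\E)=1$ and $\rho(G)=\int\mu(G)\,dW_\rho(\mu)$ for all Borel $G\subset A^\infty$. We complete $W_\rho$, so the hypotheses need not be Borel sets.

\smallskip\noindent{\bf Separation} (see~\cite{Conway}). Let $L$ be a convex set of continuous real functions on a compact metric space $C$, each of supremum norm at least $r>0$. Then there is a finite signed Borel measure $m$ on $C$ with $\int f\,dm\ge r$ for all $f\in L$. Indeed, the Hahn--Banach theorem separates $L$ from the open ball of radius $r$ about $0$ by a functional of norm one, and the Riesz theorem represents this functional by a measure.

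\smallskip
A {\bf test} is a map $\chi:A^*\to\{0,1\}$, and $\chi_n$ stands for $\chi(X_{1..n})$. It is {\bf pointwise consistent} for $H_0$ against $H_1$ if $\rho(\chi_n\ne i)\to0$ for both $i$ and all $\rho\in H_i$. It is {\bf uniformly consistent} if
$$
\max_{i\in\{0,1\}}\ \sup_{\rho\in H_i}\rho(\chi_n\ne i)\to0.
$$

\section{Main results}
Throughout, $H_0,H_1\subset\S$ are non-empty and disjoint, as is implicit in~\cite{R}, and $C_i:=\cl H_i$. The {\bf minimum-distance test} of~\cite{R} is
\begin{equation}\label{eq:phi}
\phi(x):=\begin{cases}0&\text{if }\hat d(x,C_0\cap\E)<\hat d(x,C_1\cap\E),\\ 1&\text{otherwise.}\end{cases}
\end{equation}
For each $n$, consider the smallest worst-case average error
\begin{equation}\label{eq:r}
r_n:=\min_{\lambda}\ \max_{i\in\{0,1\}}\ \sup_{\rho\in H_i}\ \sum_{k=1}^n\lambda_k\,\rho(\phi_k\ne i),
\end{equation}
where $\lambda$ ranges over the probability vectors of length $n$. The function being minimized is Lipschitz in $\lambda$, so we can fix a minimizer $\lambda^{(n)}$. It depends on the hypotheses but not on the sample. The {\bf voting test} is
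$$
\psi(X_{1..n}):=\begin{cases}0&\text{if }\sum_{k=1}^n\lambda^{(n)}_k\phi(X_{1..k})<1/2,\\ 1&\text{otherwise.}\end{cases}
$$

\begin{theorem}[uniform testing]\label{th:main}
If
\begin{equation}\label{eq:hyp}
W_\rho(H_i)=1\quad\text{for all }i\in\{0,1\}\text{ and }\rho\in\cl H_i,
\end{equation}
then $\psi$ is uniformly consistent for $H_0$ against $H_1$. In the other direction, if some test is uniformly consistent for $H_0$ against $H_1$, then $W_\rho(\cl H_{1-i})=0$, and hence $W_\rho(H_{1-i})=0$, for all $i\in\{0,1\}$ and $\rho\in\cl H_i$.
\end{theorem}

\begin{corollary}\label{c:iff}
There is a uniformly consistent test for $H_0$ against $H_1$ if and only if there is a pointwise consistent test for $\cl H_0$ against $\cl H_1$.
\end{corollary}

Both are proved at the start of Section~\ref{s:proofs}, independently of the next section.

\section{Examples}
Here we examine what happens without the vote. For a word $u$, let $\pi_u$ be the process that repeats $u$ forever, starting at a uniformly chosen position of $u$. It is stationary and ergodic.

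\begin{proposition}\label{p:no}
Let $A=\{0,1\}$ and
$$
H_0=\{\pi_0,\pi_1\}\cup\{\pi_{0^n1^n}:n\ge1\},\qquad H_1=\{\pi_{0^{30}1^{10}}\}.
$$
These disjoint subsets of $\E$ satisfy~\eqref{eq:hyp}, but $\phi$ is not uniformly consistent for them.
\end{proposition}

A sample that straddles two long runs looks like a mixture of $\pi_0$ and $\pi_1$, and such a mixture can be far from $H_0$ and close to $H_1$.

The same effect locates the error in~\cite{R}. The first inequality of Lemma~2 there asserts, for all $\rho\in\S$, $H\subset\S$, $\epsilon>0$ and $m>2k$, that
$$
\rho\big(\hat d(X_{1..m},H)\ge\epsilon\big)\le\frac2{\epsilon'}\,\rho\big(\hat d(X_{1..k},H)\ge\epsilon'\big),
$$
where $\epsilon'=\epsilon-2k/(m-k+1)-t_k$ and $t_k=\sum_{j:|B_j|>k}2^{-j}$. Take $H=\{\pi_0,\pi_1\}$, $\rho=\pi_{0^{20}1^{20}}$, $\epsilon=1/4$ and $k=2$, so that $t_k=1/64$. For large $m$ we have $\epsilon'>1/8$. The left side is then $1$, because the one-letter words alone contribute nearly $3/8$ to the distance. The samples $00$ and $11$ are within $t_k$ of $H$, so the right side is at most $16\,\rho(X_1\ne X_2)=4/5$.

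A minimum-distance rule can still be used if it takes mixtures into account, or if the closures contain none.

\begin{proposition}\label{p:md}
\begin{enumerate}
\item[(a)] Under~\eqref{eq:hyp}, the test~\eqref{eq:phi} becomes uniformly consistent when each $C_i\cap\E$ is replaced by the closed convex hull of $H_i$.
\item[(b)] If $C_0$ and $C_1$ are disjoint subsets of $\E$, then $\phi$ itself is uniformly consistent.
\end{enumerate}
\end{proposition}

Part~(b) covers, for instance, disjoint finite sets of ergodic processes and disjoint closed sets of i.i.d.\ processes.

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume~\eqref{eq:hyp}. The closures $C_0$ and $C_1$ are disjoint, since no $W_\rho$ gives mass $1$ to both $H_0$ and $H_1$. Therefore
$$
e_k(\rho):=\rho(\phi_k\ne i)\qquad(\rho\in C_i,\ i\in\{0,1\})
$$
defines a continuous function from the compact set $C:=C_0\cup C_1$ to $[0,1]$.

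\emph{The errors tend to $0$ pointwise.} Let $\mu\in C_i\cap\E$. By~\eqref{eq:conv}, $\mu$-a.s.\ the distance from the sample to $C_i\cap\E$ tends to $0$, while its distance to $C_{1-i}\cap\E$ has a limit of at least $d(\mu,C_{1-i})>0$. Thus $e_k(\mu)\to0$. For an arbitrary $\rho\in C_i$, condition~\eqref{eq:hyp} and bounded convergence now give
$$
e_k(\rho)=\int_{C_i\cap\E}e_k(\mu)\,dW_\rho(\mu)\to0.
$$

\emph{Their best averages tend to $0$ uniformly.} The sequence $r_n$ is non-increasing; suppose that its limit $r$ is positive. By~\eqref{eq:r}, every finite convex combination of the $e_k$ has supremum norm at least $r$. Separation gives a finite signed measure $m$ on $C$ with $\int e_k\,dm\ge r$ for all $k$. But $\int e_k\,dm\to0$ by bounded convergence. Hence $r_n\to0$.

\emph{The vote.} If $\psi_n$ is wrong, then the wrong answers among $\phi_1,\dots,\phi_n$ carry at least half of the weight. By Markov's inequality, for every $\rho\in H_i$,
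$$
\rho(\psi_n\ne i)\le2\sum_{k=1}^n\lambda^{(n)}_k e_k(\rho)\le2r_n.
$$
So $\psi$ is uniformly consistent.

\emph{The converse.} Let $\chi$ be a test whose worst-case error $\alpha_n$ tends to $0$. By continuity, the bound $\rho(\chi_n\ne i)\le\alpha_n$ extends from $H_i$ to $C_i$, for both $i$. Hence for $\rho\in C_i$,
$$
\alpha_n\ge\rho(\chi_n\ne i)\ge\int_{C_{1-i}}\mu(\chi_n\ne i)\,dW_\rho(\mu)\ge(1-\alpha_n)\,W_\rho(C_{1-i}).
$$
Letting $n\to\infty$ gives $W_\rho(C_{1-i})=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:iff}]
As just noted, uniform error bounds extend to the closures. Conversely, suppose that some test is pointwise consistent for $C_0$ against $C_1$. Then these sets are disjoint, and the error functions of this test are continuous on $C$ and tend to $0$ pointwise. The averaging and voting steps used nothing else about $\phi$, so they apply to this test.
\end{proof}

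For the two propositions we need the bound
\begin{equation}\label{eq:per}
d(\nu_u,\pi_u)\le1/|u|\qquad(u\in A^*).
\end{equation}
At most $|B|-1$ of the $|u|$ cyclic windows of length $|B|$ run past the end of $u$, so $|\nu_u(B)-\pi_u(B)|\le(|B|-1)/|u|$. This gives~\eqref{eq:per}, because $\sum_j2^{-j}(|B_j|-1)\le\sum_j2^{-j}(j-1)=1$.

\begin{proof}[Proof of Proposition~\ref{p:no}]
Put $\mu_t=(1-t)\pi_0+t\pi_1$, so that $d(\mu_s,\mu_t)\le|s-t|$. Let $u=0^{n-l}1^l$. Under $\pi_u$ the sequence $X_1,X_1,\dots$ has law $\mu_{l/n}$, and $X_{1..b}$ is non-constant with probability at most $2(b-1)/n$. Summing over words as above gives
\begin{equation}\label{eq:mix}
d(\pi_u,\mu_{l/n})\le2/n.
\end{equation}
In particular $\pi_{0^n1^n}\to\mu_{1/2}$, so $C_0=H_0\cup\{\mu_{1/2}\}$. The added point has ergodic components $\pi_0,\pi_1\in H_0$. Thus~\eqref{eq:hyp} holds, and $C_0\cap\E=H_0$. The letter $1$ has probability $0$, $1/2$ or $1$ under the members of $H_0$, and $1/4$ under the member of $H_1$, so the hypotheses are disjoint.

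Now let $n>60$ be a multiple of $10$, and let $u=0^{n-l}1^l$ with $1/5\le l/n\le3/10$. The one-letter words have total weight $3/4$, so
$$
\hat d(u,H_0)\ge\frac34\cdot\frac15=\frac3{20}.
$$
On the other hand, by~\eqref{eq:per} and~\eqref{eq:mix},
\begin{align*}
\hat d(u,H_1)&\le d(\nu_u,\mu_{l/n})+d(\mu_{l/n},\mu_{1/4})+d(\mu_{1/4},\pi_{0^{30}1^{10}})\\
&\le\frac3n+\frac1{20}+\frac1{20}<\frac3{20}.
\end{align*}
Hence $\phi(u)=1$. There are $n/10+1$ such words $u$, each of probability $1/(2n)$ under $\pi_{0^n1^n}\in H_0$. The worst-case error therefore exceeds $1/20$ for infinitely many $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:md}]
We adapt the usual limit argument for uniquely ergodic systems (see~\cite{Oxtoby}). Let $D_i$ be the closed convex hull of $H_i$ in case~(a), and let $D_i=C_i$ in case~(b). The sets $D_0$ and $D_1$ are disjoint. In case~(a) this holds because the error bound $2r_n\to0$ for $\psi$ extends to convex combinations and their limits. The test under study answers $i$ whenever the frequency vector lies in the open set
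$$
U_i=\{v:d(v,D_i)<d(v,D_{1-i})\}\supset D_i.
$$

Suppose that the test is not uniformly consistent. Then there are $i$, $\alpha>0$, $\rho_j\in H_i$ and $n_j\to\infty$ such that the law $Q_j$ of $\nu_{X_{1..n_j}}$ under $\rho_j$ satisfies $Q_j(U_i)\le1-\alpha$. By compactness we may assume that $\rho_j\to\rho\in C_i$ and that $Q_j$ converges weakly to a probability measure $Q$ on the cube. Then $Q(U_i)\le1-\alpha$ since $U_i$ is open, and $Q(\S)=1$ by~\eqref{eq:per}. Stationarity gives $\int v(B)\,dQ_j(v)=\rho_j(B)$ once $n_j\ge|B|$. In the limit, the measures $\int\mu\,dQ(\mu)$ and $\rho$ agree on all words, so they are equal.

Let $F=C_i$ in case~(a) and $F=\{\rho\}$ in case~(b). In both cases $F$ is closed and $W_\rho(F)=1$. Let $G$ be the event that $\hat d(X_{1..n},F)\to0$. By~\eqref{eq:conv} and ergodic decomposition, $\mu(G)=W_\mu(F)$ for every $\mu\in\S$. Consequently
$$
1=\rho(G)=\int\mu(G)\,dQ(\mu)=\int W_\mu(F)\,dQ(\mu).
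$$
So $Q$-almost every $\mu$ is a mixture of elements of $F$. Such a mixture lies in the closed convex hull of $F$, which is contained in $D_i$. Thus $Q(U_i)=1$, a contradiction.
\end{proof}

\end{document}
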